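\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DRAf}{\mathcal{DRA}_{f}}
\newcommand{\DRAfp}{\mathcal{DRA}_{\mathit{fp}}}
\newcommand{\DRAopp}{\mathcal{DRA}_{\mathit{opp}}}
\newcommand{\st}{\mathbf{s}}
\newcommand{\en}{\mathbf{e}}

\begin{document}

\title{Sliding Oriented Line Segments:\\
A Short Proof of Strong Composition\\
for the Dipole Calculus with Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2009, Moratz, L\"ucke and Mossakowski showed that $\DRAfp$, the calculus of oriented line segments (dipoles) in the real plane with parallelism, has strong composition. Their proof goes through fifteen configurations of three lines and relies on the corresponding theorem for Allen's interval algebra.

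We give a short, self-contained proof of the full theorem that does not classify triples of lines. It rests on one observation: an order-preserving motion of points along two lines extends to any third line, once it has been corrected by an affine map. The same proof applies to the oriented point calculus $\DRAopp$. As a by-product, we show that an $8\times 8$ integer grid exhibits every entry of the composition table of $\DRAfp$.
\end{abstract}

\section{Introduction}

A qualitative spatial calculus describes a scene by finitely many relations between its objects, in place of their coordinates. Since Allen's work on time intervals \cite{Allen}, the basic tool for drawing conclusions from such a description has been the composition table. Given the relation of $A$ to $B$ and that of $B$ to $C$, the table lists the possible relations of $A$ to $C$. An entry promises only that \emph{some} pair $A,C$ in the listed relation admits a suitable $B$. If \emph{every} such pair does, for all entries, then composition is called strong, and the table computes the true composition of binary relations. Many calculi lack this property \cite{RenzLigozat}.

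Relations between oriented line segments, or dipoles, go back to Schlieder \cite{Schlieder} and to Moratz, Renz and Wolter \cite{MRW}. The calculus $\DRAf$ locates the endpoints of each of two dipoles relative to the other dipole. Its refinement $\DRAfp$, motivated by robot navigation \cite{DyllaMoratz}, also compares their directions. Moratz, L\"ucke and Mossakowski \cite{MLM,MLMjournal} proved that composition is strong in $\DRAfp$, but not in $\DRAf$.

Theirs is the only earlier proof of strong composition for $\DRAfp$ that we know.\footnote{Our comparisons and section numbers refer to the arXiv text \cite{MLM}.} It starts from a classification of triples of lines under the affine group. After lemmas on betweenness and on the signs of angles, it goes through fifteen configurations, choosing affine bases for them case by case. For three dipoles on one line, it quotes the strength of composition in Allen's algebra.

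The proof below needs neither the classification nor the result on Allen's algebra. Its only classification is that of \emph{two} lines, which cross, are parallel or coincide. We use two kinds of maps: orientation-preserving affine maps, and \emph{slides}, which move points along given lines without changing their order. There are three steps.
\begin{enumerate}
\item Both kinds of maps preserve the dipole relations.
\item Two pairs of dipoles in the same relation differ by a slide and an affine map.
\item Up to an affine map, a slide of two lines extends to any third line.
\end{enumerate}
The extended map then carries the third dipole to the required place.

Several ingredients have earlier sources. Affine invariance, the stability of relations when endpoints move along their lines, and the idea of fitting an affine map to points of intersection are in \cite[Sections 3.1, 3.5 and 3.9]{MLM}. The eight relative positions of two oriented lines appear in Isli's work \cite{Isli}. Extending finite order-preserving maps is the standard homogeneity argument for the interval algebra; see e.g.\ \cite{Hirsch}. Our contribution is the reduction to the third step, a statement about lines alone that covers generic and degenerate configurations together. Everything that we use is proved here.

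Section~\ref{sec:rel} defines the calculus. Section~\ref{sec:slides} introduces slides, proves the theorem and its corollaries, and then applies slides to the computation of the composition table. Section~\ref{sec:sum} concludes.

\section{Dipole Relations and Their Composition}\label{sec:rel}

We first describe the base relations, and then restate strong composition as an extension property.

\subsection{The Base Relations}

A \emph{dipole} is a pair $A=(\st_A,\en_A)$ of distinct points of $\R^2$, both of which we call its \emph{endpoints}. Put $v_A=\en_A-\st_A$. The \emph{carrier} $\ell_A$ is the line through the endpoints. The \emph{oriented carrier} is this line with the linear order in which $\st_A<\en_A$. Two lines \emph{cross} if they have exactly one common point.

The \emph{letter} $\lambda(A,p)$ of a point $p$ is l (left) if $\det(v_A,p-\st_A)>0$, and r (right) if this determinant is negative. For $p\in\ell_A$, it is b, s, i, e or f according as
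\[
p<\st_A,\qquad p=\st_A,\qquad \st_A<p<\en_A,\qquad p=\en_A,\qquad p>\en_A .
\]
The \emph{direction symbol} $\delta(A,B)$ is the sign $+$ or $-$ of $\det(v_A,v_B)$ when the carriers cross. Otherwise it is P or A, according as $v_B$ is a positive or a negative multiple of $v_A$.

\begin{defn}[Base relations]
For dipoles $A$ and $B$, let $\rho(A,B)$ be the word
\[
\lambda(A,\st_B)\;\lambda(A,\en_B)\;\lambda(B,\st_A)\;\lambda(B,\en_A)\;\delta(A,B).
\]
The \emph{base relations} of $\DRAfp$ are the nonempty sets $\{(A,B)\mid\rho(A,B)=w\}$. Omitting $\delta$ gives those of $\DRAf$.
\end{defn}

In \cite{MLM}, the direction symbol is written only after llll, llrr, rrll and rrrr. This defines the same relations, since all other words determine it.\footnote{We have $\det(v_A,v_B)=\det(v_A,\en_B-\st_A)-\det(v_A,\st_B-\st_A)$. So for distinct carriers, the first two letters determine $\delta$ unless they are ll or rr, and the same holds for the last two. For equal carriers, the first two letters give the direction of $B$ if they differ. If they agree, they tell whether $\st_A$ precedes or follows both endpoints of $B$ in the order of $\ell_A$, and the third letter then gives the direction.}

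\subsection{Weak and Strong Composition}

For base relations $R$ and $S$, let $R\circ S$ be the set of pairs $(A,C)$ such that $(A,B)\in R$ and $(B,C)\in S$ for some $B$. The \emph{weak composition} $R\,;S$ is the union of the base relations that meet $R\circ S$. Both operations extend to unions of base relations by distributivity.

\begin{defn}[Strong composition]
Composition is \emph{strong} if $R\,;S=R\circ S$ for all base relations $R$ and $S$.
\end{defn}

This says that a base relation which meets $R\circ S$ is contained in it. It is therefore equivalent to the following extension property.
\begin{quote}
(E)\quad If $\rho(A,C)=\rho(A',C')$, then for every dipole $B$ there is a dipole $B'$ with $\rho(A',B')=\rho(A,B)$ and $\rho(B',C')=\rho(B,C)$.
\end{quote}

\section{Slides for the Dipole Calculus}\label{sec:slides}

\subsection{Slides and Affine Maps}

Maps act on dipoles by acting on both endpoints. We call an affine map of $\R^2$ \emph{positive} if its determinant is positive.

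\begin{defn}[Slide]
Let $U$ be a union of finitely many lines. A \emph{slide} of $U$ is a map $U\to U$ that restricts to an increasing bijection of each of these lines onto itself.
\end{defn}

Whether a bijection of a line is increasing does not depend on how the line is oriented. A slide fixes every point where two of the lines cross, since the image must lie on both. Conversely, increasing bijections of the individual lines that fix all crossing points combine to a slide. The slides of $U$ form a group.

\begin{lem}[Invariance]\label{lem:inv}
If $\varphi$ is a positive affine map or a slide of $\ell_A\cup\ell_B$, then $\rho(\varphi A,\varphi B)=\rho(A,B)$.
\end{lem}

\begin{proof}
A positive affine map preserves signs of determinants and ratios of parallel vectors, and these determine $\rho$.

A slide leaves both oriented carriers unchanged, and hence also $\delta$. Let $p$ be an endpoint of $B$. If $p\in\ell_A$, then $\lambda(A,p)$ records the order of $p,\st_A,\en_A$, which $\varphi$ preserves. If $p\notin\ell_A$, then $\ell_B$ either misses $\ell_A$ or crosses it at a fixed point of $\varphi$. In both cases $\varphi(p)$ is on the same side of $\ell_A$ as $p$. The endpoints of $A$ are treated symmetrically.
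\end{proof}

\begin{lem}[Transitivity]\label{lem:trans}
If $\rho(A,C)=\rho(A',C')$, then $A'=g\varphi A$ and $C'=g\varphi C$ for some slide $\varphi$ of $\ell_A\cup\ell_C$ and some positive affine map $g$.
\end{lem}

\begin{proof}
We first match the carriers. A rotation and a translation take $\ell_A$ to the $x$-axis with its usual orientation, and its crossing point with $\ell_C$, if any, to the origin. A horizontal shear or a positive vertical scaling then takes $\ell_C$ to one of the lines
\[
x=0,\qquad y=1,\qquad y=-1,\qquad y=0 .
\]
The word $\rho(A,C)$ tells which one. It is the first if $\delta(A,C)$ is $+$ or $-$. Otherwise it is the second, third or fourth according as $\lambda(A,\st_C)$ is l, r or neither. In each case $\delta(A,C)$ also gives the orientation of this line. So $(A',C')$ leads to the same pair of oriented lines, and some positive affine map $g$ takes the oriented carriers of $A,C$ to those of $A',C'$. By Lemma~\ref{lem:inv}, we may replace $A',C'$ with $g^{-1}A',g^{-1}C'$ and assume that the oriented carriers agree.

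Now send each endpoint of $A$ and $C$ to its primed counterpart, and send the crossing point $o$ of the carriers, if any, to itself. On each carrier this assignment preserves the comparisons $<$, $=$ and $>$, because they are determined by data common to both pairs:
\begin{itemize}
\item The two endpoints of one dipole are ordered by its oriented carrier.
\item An endpoint is compared with $o$ by its letter, which tells whether it is left of, on, or right of the other oriented carrier.
\item If $\ell_A=\ell_C$, an endpoint of $C$ is compared with those of $A$ by its letter.
\end{itemize}
An increasing map between finite subsets of a line extends to a piecewise linear increasing bijection of that line. Extending on each carrier gives $\varphi$.
\end{proof}

The next lemma does not mention dipoles.

\begin{lem}[Extension]\label{lem:ext}
Let $L,M,N$ be lines, not necessarily distinct, and let $\varphi$ be a slide of $L\cup M$. Then there are a slide $\psi$ of $L\cup M\cup N$ and a positive affine map $h$ such that $\varphi=h\psi$ on $L\cup M$.
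\end{lem}

\begin{proof}
If $N$ is $L$ or $M$, take $\psi=\varphi$ and $h=\mathrm{id}$. Otherwise $N$ meets each of $L$ and $M$ in at most one point. Choose affine coordinates in which $L$ is $y=0$ and $M$ is one of the following lines, and let $h$ have the form shown:
\[
\begin{array}{ll}
M\colon\ x=0, \qquad & h(x,y)=(\alpha x,\ \beta y)\quad\text{with }\alpha,\beta>0,\\[2pt]
M\colon\ y=1, & h(x,y)=(x+(1-y)\alpha+y\beta,\ y),\\[2pt]
M\colon\ y=0, & h(x,y)=(x+\alpha,\ y).
\end{array}
\]
Each such $h$ is positive and restricts to a slide of $L\cup M$. Choose $\alpha$ so that $h=\varphi$ on $N\cap L$ and, in the first two rows, choose $\beta$ so that $h=\varphi$ on $N\cap M$. In the first row this is possible because $\varphi$ fixes the origin and preserves each open half-axis. In the other rows it is possible because $h$ translates each line by a freely chosen amount.

Then $h^{-1}\varphi$ is a slide of $L\cup M$ that fixes every point of $N\cap(L\cup M)$. Extend it by the identity on $N$ to obtain $\psi$.
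\end{proof}

\subsection{Strong Composition}

\begin{thm}[Moratz, L\"ucke and Mossakowski]\label{thm:main}
The calculus $\DRAfp$ has strong composition.
\end{thm}

\begin{proof}
We verify (E). By Lemma~\ref{lem:trans}, $A'=g\varphi A$ and $C'=g\varphi C$, where $g$ is a positive affine map and $\varphi$ is a slide of $\ell_A\cup\ell_C$. By Lemma~\ref{lem:ext}, $\varphi=h\psi$ on $\ell_A\cup\ell_C$, where $h$ is a positive affine map and $\psi$ is a slide of $\ell_A\cup\ell_C\cup\ell_B$. Put $B'=gh\psi B$. Then $(A',B',C')$ is the image of $(A,B,C)$ under $\psi$ followed by $gh$. By Lemma~\ref{lem:inv}, both maps preserve the relation between any two of the three dipoles.
\end{proof}

The argument breaks down for $\DRAf$ at Lemma~\ref{lem:trans}: a word such as llll does not tell whether the carriers cross. The following example shows why the slide $\psi$ has to act on $B$.

\begin{exmp}
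Let $A=B=((1,0),(2,0))$, $A'=((1,0),(3,0))$ and $C=C'=((0,1),(0,2))$. Both $(A,C)$ and $(A',C')$ are in the relation llrr$+$, and the only possible choice in (E) is $B'=A'$. An affine map preserving both axes is linear, so it cannot take $B$ to $A'$. Thus subcases (4a) and (4b) in \cite[Section 3.9]{MLM}, for which only an affine map is specified, also need an adjustment of the middle dipole along its carrier. Here $\psi$ makes that adjustment.
\end{exmp}

Associativity is a standard consequence of strong composition; see \cite[Fact 9]{DMSW}.

\begin{cor}
The unions of base relations of $\DRAfp$ form a subalgebra of the relation algebra of all binary relations on dipoles. In particular, weak composition is associative.
\end{cor}

\begin{proof}
The base relations partition the set of pairs of dipoles, and sese is the identity. The word $\rho(B,A)$ arises from $\rho(A,B)$ by exchanging the two pairs of letters and exchanging $+$ with $-$. This gives closure under converse. Closure under $\circ$, and its agreement with weak composition, follow from Theorem~\ref{thm:main}.
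\end{proof}

An \emph{oriented point} $A$ is an oriented line $\ell_A$ with one marked point $\st_A$ on it. The letter $\lambda(A,p)$ is now left or right for $p\notin\ell_A$, and back, same or front for $p<\st_A$, $p=\st_A$ or $p>\st_A$. The base relations of $\DRAopp$ are given by the words $\lambda(A,\st_B)\,\lambda(B,\st_A)\,\delta(A,B)$. In \cite{MLM}, the next result is obtained through quotients of calculi, which we do not need.

\begin{cor}
The calculus $\DRAopp$ has strong composition.
\end{cor}

\begin{proof}
Let affine maps act on the oriented line and the marked point, and let slides move the marked point and keep the oriented line. The proofs of Lemmas~\ref{lem:inv} and~\ref{lem:trans} apply with the marked point in place of the two endpoints; the first of the three comparisons in Lemma~\ref{lem:trans} simply disappears. Lemma~\ref{lem:ext} and the proof of Theorem~\ref{thm:main} are unchanged.
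\end{proof}

\subsection{Computing the Composition Table on a Grid}

The proof above never consults the composition table. In \cite{MLM}, the table is computed by symbolic classifiers, which require their own correctness proof. The authors also tried enumerating dipoles on a finite grid, but could not tell whether the result was complete. Slides show that a small grid suffices. In the terminology of Liu and Li \cite{LiuLi}, its dipoles form a \emph{3-complete subdomain}.

\begin{prop}\label{prop:grid}
Let $I=\{-2,-1,\dots,5\}$. For any three dipoles, there are three dipoles with endpoints in $I\times I$ that have the same pairwise $\DRAfp$ relations.
\end{prop}

\begin{proof}
Suppose first that two of the carriers are parallel or equal. A positive affine map makes every carrier horizontal or vertical. All letters and direction symbols then depend only on how the $x$-coordinates of the six endpoints compare with each other, and on how their $y$-coordinates do. Replace each $x$-coordinate by its rank in $\{0,\dots,5\}$ among the distinct $x$-coordinates, and do the same for $y$.

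Otherwise the carriers cross pairwise. An affine bijection takes two of them to the axes, and the third to $x=y$ or to $x+y=3$. Both arrangements are invariant under the exchange of $x$ and $y$, so we may take this map to be positive. Parametrize the vertical axis by $y$ and the other two lines by $x$. On each line, the crossing points have parameter $0$ or $3$, and the points with parameter in $I$ lie in $I\times I$. Each of the intervals $(-\infty,0)$, $(0,3)$ and $(3,\infty)$ contains two elements of $I$. Hence each line has an increasing bijection that fixes the parameters $0$ and $3$ and moves both endpoints of its dipole to parameters in $I$. These bijections combine to a slide, and Lemma~\ref{lem:inv} applies.
\end{proof}

So the entries of the composition table of $\DRAfp$ are exactly the triples $(\rho(A,B),\rho(B,C),\rho(A,C))$ for dipoles $A,B,C$ on this grid. Dropping $\delta$ gives the table of $\DRAf$. This is a correct finite procedure that can replace the classifiers. We have not run it, and it is not a check of the tables or programs of \cite{MLM}.

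\section{Summary and Conclusion}\label{sec:sum}

A base relation of $\DRAfp$ determines a pair of dipoles up to a slide and a positive affine map. After an affine correction, a slide of two lines extends to any third line. These two facts give strong composition for $\DRAfp$ and for $\DRAopp$, with no restriction to general position. Slides also reduce the computation of the dipole composition tables to an $8\times8$ grid.

These results concern three objects at a time. They do not give a consistency test for larger constraint networks, for which algebraic closure is known to be insufficient \cite[Section 4]{MLM}.

\end{document}
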